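# Projected Subgradient Methods with Order-Optimal Index Selection for Lipschitz Quasiconvex Multiobjective Reference Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many evaluations of single objectives are needed to solve the Chebyshev reference point problem to accuracy $\varepsilon$, for $m\ge2$ quasiconvex $L$-Lipschitz objectives on a compact convex set of diameter at most $D$. As the reference point varies, the solutions of this problem run through all weak Pareto points. One evaluation returns the value and a Plastria subgradient of one objective. For $\kappa=LD/\varepsilon\ge 8$, the dimension-free worst-case number of evaluations is, up to absolute constants, $m\kappa^2$ if the order of the objectives is fixed in advance, $m\kappa+\kappa^2$ for deterministic methods, and $m\kappa^{2/3}+\kappa^2$ for randomized methods with success probability $2/3$. The last two orders are attained by new projected subgradient methods. The lower bounds already hold for convex objectives, and in the convex case the randomized method removes all logarithmic factors from the earlier upper bound.

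**Keywords** Multiobjective optimization · Quasiconvex functions · Plastria subdifferential · Projected subgradient method · Oracle complexity

**Mathematics Subject Classification** 65K05 · 90C26 · 90C29 · 90C60

## 1 Introduction

In multiobjective optimization, a decision is judged by several criteria that usually conflict, and one looks for a Pareto optimal or weakly Pareto optimal compromise. A standard way to specify the desired compromise is to prescribe a target for each criterion and to minimize the largest excess over the targets [16, 20]. Unlike weighted sums, this *reference point problem* also reaches the nonconvex parts of the Pareto front. It is therefore well suited to the quasiconvex models of economics and location theory. Such models may have one objective for each consumer or site, so that evaluating all objectives even once is expensive.

Subgradient methods for nondifferentiable multiobjective problems were developed in [2, 3] for convex objectives and in [9] for unconstrained quasiconvex ones. Zhao, Köbis, Yao and Yao [22] treated the constrained quasiconvex case by means of the Plastria subdifferential [18]. A distinctive feature of their method is that step $k$ combines only the objectives in a prescribed index set $I_k$. They prove convergence to a Pareto optimal point under two conditions: some feasible point dominates all iterates (A1), and $I_k$ always contains, with weight bounded away from zero, the objective that is worst relative to such a point (A2). They observe that A2 is hard to guarantee beforehand and suggest the full index set for implementations. The rate of convergence is left for future work.

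This raises the question studied here: must a method look at all objectives in almost every step, and if not, how much can a good choice of indices save? Let $L$ be the Lipschitz constant, $D$ the diameter of the feasible set, $\varepsilon$ the accuracy and $\kappa=LD/\varepsilon$. The quasiconvex subgradient method [13] solves the reference point problem in $O(\kappa^2)$ steps, hence with $O(m\kappa^2)$ evaluations of single objectives. Further rate estimates, and methods that treat quasiconvex functions one at a time, can be found in [6, 11, 12]. We know of no better dimension-free bound for general Lipschitz quasiconvex objectives.

More is known in the convex case. Carmon et al. [4] proved the lower bound $\Omega(m\kappa^{2/3}+\kappa^2)$ for minimizing the maximum of $m$ convex Lipschitz functions. Improving their upper bound, Asi et al. [1, Theorem 4] gave a randomized method using
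$$O\big(\,[\,m(\kappa\log m)^{2/3}+\kappa^2\,]\log^2\kappa\,\big)$$
evaluations in expectation. See also [5] for smooth convex functions and [10] for a recent method based on sampled maxima. The methods of [1, 4, 5] apply an accelerated proximal scheme to the log-sum-exp of the objectives. For quasiconvex objectives this function need not even be quasiconvex, so that approach is unavailable.

In this paper, we determine the order of the dimension-free complexity for globally Lipschitz quasiconvex objectives on a compact convex set. For $m\ge2$ and $\kappa\ge8$, it is as follows.

| Selection of the objectives | Number of evaluations |
|---|---|
| fixed in advance, as in [22] | $\Theta(m\kappa^2)$ |
| adaptive and deterministic | $\Theta(m\kappa+\kappa^2)$ |
| adaptive and randomized | $\Theta(m\kappa^{2/3}+\kappa^2)$ |

All constants are absolute, and nothing is assumed about the iterates. In particular, up to $\kappa^{4/3}$ quasiconvex objectives can be handled at the same order of cost as a single one. The same table holds for convex objectives. There the last line closes the logarithmic gap between [1] and [4], and we know of no published deterministic bound below $O(m\kappa^2)$.

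Our contribution lies in the last two upper bounds. The lower bounds adapt constructions from [4, 17, 21] and are proved here for completeness. Both new methods average *distances to level sets*, which are convex functions even when the objectives are not. The randomized method also draws on random feasibility steps [19], reweighting of constraints [8], width reduction [7] and randomly timed full passes [14]. The deterministic method uses private copies of the variable and their accumulated discrepancies, as is customary in decentralized optimization [15]. In addition, it uses a logarithmic barrier to decide when each objective must be examined again.

Sect. 2 fixes the problem and the oracle model. The methods are described in Sect. 3 and analyzed in Sect. 4. Sect. 5 gives the worst-case examples and completes the proof of the table. Sect. 6 concludes.

## 2 Preliminaries and Auxiliary Results

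We use the Euclidean inner product and norm on $\mathbb R^n$, and we compare vectors in $\mathbb R^m$ componentwise. The projection $P_C$ onto a nonempty closed convex set $C$ satisfies
$$\|P_C(x)-z\|^2+\|x-P_C(x)\|^2\le\|x-z\|^2,\qquad x\in\mathbb R^n,\ z\in C.\tag{1}$$
For $F=(f_1,\dots,f_m):\mathbb R^n\to\mathbb R^m$, we consider the problem
$$\min_{x\in C}F(x).\tag{2}$$

**Definition 2.1** A point $x\in C$ is *weakly Pareto optimal* for (2) if no $y\in C$ satisfies $f_i(y)<f_i(x)$ for all $i$. It is *Pareto optimal* if $y\in C$ and $F(y)\le F(x)$ imply $F(y)=F(x)$.

A function $f$ is *quasiconvex* if all its sublevel sets are convex. We call it *strictly quasiconvex* if, moreover, $f((x+y)/2)<\max\{f(x),f(y)\}$ whenever $x\ne y$.

**Definition 2.2** The *Plastria subdifferential* of $f$ at $x$ is
$$\partial^<f(x)=\{s\in\mathbb R^n:\ \langle s,y-x\rangle\le f(y)-f(x)\ \text{ whenever } f(y)<f(x)\}.$$

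For convex $f$, it contains the usual subdifferential.

**Proposition 2.1** [18, Theorem 2.3] *If $f:\mathbb R^n\to\mathbb R$ is quasiconvex and $L$-Lipschitz, then $\partial^<f(x)$ contains a vector of norm at most $L$ for every $x$.*

The following is assumed throughout.

**Assumption 2.1** The set $C$ is nonempty, compact and convex, with diameter at most $D$. Each $f_i:\mathbb R^n\to\mathbb R$ is quasiconvex and $L$-Lipschitz. Here $L,D>0$ and $m\ge2$.

Given $r\in\mathbb R^m$, the reference point problem is
$$\Phi^*=\min_{x\in C}\Phi(x),\qquad \Phi(x)=\max_{1\le i\le m}\big(f_i(x)-r_i\big).\tag{3}$$
Positive weights can be included by rescaling the objectives. A point $x\in C$ with $\Phi(x)\le\Phi^*+\varepsilon$ is called an *$\varepsilon$-solution*. The next proposition collects the well-known relations between (2) and (3).

**Proposition 2.2**

(i) *If $x$ is an $\varepsilon$-solution, then no $y\in C$ satisfies $f_i(y)<f_i(x)-\varepsilon$ for all $i$. In particular, minimizers of (3) are weakly Pareto optimal.*

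(ii) *If $y$ is weakly Pareto optimal and $r=F(y)$, then $y$ solves (3), and every $\varepsilon$-solution $x$ satisfies $f_i(x)\le f_i(y)+\varepsilon$ for all $i$.*

(iii) *If all $f_i$ are strictly quasiconvex, then (3) has a unique minimizer, and it is Pareto optimal.*

*Proof* A point $y$ as in (i) would satisfy $\Phi(y)<\Phi^*$. In (ii), weak Pareto optimality gives $\Phi\ge0=\Phi(y)$ on $C$. In (iii), the midpoint of two distinct minimizers would have a smaller value of $\Phi$. Moreover, if $x$ is the minimizer and $F(y)\le F(x)$ with $y\in C$, then $y$ is a minimizer too. □

An unspecified weak Pareto point can be found by minimizing $f_1$ alone. It is the reference point that forces a method to take all objectives into account.

**Definition 2.3** An *oracle* for $F$ is a fixed map
$$(i,x)\mapsto\big(f_i(x),s_i(x)\big),\qquad x\in C,\quad s_i(x)\in\partial^<f_i(x),\quad\|s_i(x)\|\le L.$$
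One evaluation of this map is a *call*. A *method* knows $n,m,C,r,L,D,\varepsilon$, has access to $F$ only through calls, and returns a point of $C$. It is *exogenous* if its whole sequence of indices is chosen, possibly at random, before the first call. The points of an exogenous method may still depend on the answers.

Let $N_{\rm ran}(m,\kappa)$ be the least $N$ with the following property. In every dimension and for all data with $LD/\varepsilon=\kappa$, some randomized method makes at most $N$ calls and, for every $F$ and every oracle, returns an $\varepsilon$-solution with probability at least $2/3$. Restricting the methods to deterministic or to exogenous ones defines $N_{\rm det}(m,\kappa)$ and $N_{\rm exo}(m,\kappa)$.

## 3 The Algorithms

Replace $C$ by $C/D$, $f_i(x)$ by $(f_i(Dx)-r_i)/(LD)$, and $s_i(x)$ by $s_i(Dx)/L$. In Sects. 3 and 4 we may then assume that
$$L=D=1,\qquad r=0,\qquad\varepsilon=1/\kappa.$$

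We first fix a level $\ell\in\mathbb R$ and a tolerance $\delta\in(0,1]$, and define the closed convex sets
$$T=\{x\in C:\Phi(x)\le\ell\},\qquad C_i=\{x\in C:f_i(x)\le\ell+\delta\}.$$
When $T\neq\emptyset$, Lipschitz continuity gives
$$\Phi(x)\le\ell+\delta+\max_i\operatorname{dist}(x,C_i).\tag{4}$$
It therefore suffices to find a point of $C$ close to every $C_i$. Both selection rules use the following elementary procedure.

**Algorithm 3.1** (Steps on one objective)

*Input:* an index $i$ and a point $x\in C$.

*Step 0:* Set $y:=x$.

*Step 1:* Call the oracle at $(i,y)$. If $f_i(y)\le\ell+\delta$, then STOP.

*Step 2:* Set $y:=P_C(y-\delta s_i(y))$ and return to Step 1.

*Output:* the point $W_i(x):=y\in C_i$ and the number $\nu_i(x)$ of executions of Step 2.

This procedure makes $\nu_i(x)+1$ calls. From its output we form
$$R_i(x)=\tfrac12\big(x+W_i(x)\big),\qquad\rho_i(x)=\big(\|W_i(x)-x\|^2+2\delta^2\nu_i(x)\big)^{1/2}.$$

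The randomized rule mostly treats one objective at a time and occasionally treats all of them.

**Algorithm 3.2** (Randomized selection)

*Input:* $x_0\in C$ and an integer $K\ge3$.

*Step 0:* Set $S:=\max\{m,K^2\}$, $B_1=\dots=B_m:=0$ and $k:=0$.

*Step 1:* Set
$$p_i^k=\frac{S^{B_i/2}}{\sum_jS^{B_j/2}},\qquad w_i^k=\frac{p_i^k}2+\frac1{2m}.$$
Independently of the past, go to Step 2 with probability $S/(S+1)$ and to Step 3 otherwise.

*Step 2 (sample):* Draw $i_k$ from the distribution $w^k$, run Algorithm 3.1 for $(i_k,x_k)$, and go to Step 4.

*Step 3 (sweep):* Run Algorithm 3.1 for $(i,x_k)$, $i=1,\dots,m$. Put $b_i^k=\frac12\sqrt K\,\rho_i(x_k)$ and let $i_k$ be the first index maximizing $b_i^k$. If $b_{i_k}^k\le1$, *record* $x_k$ and set $B_i:=B_i+b_i^k$ for all $i$.

*Step 4:* Set $x_{k+1}=R_{i_k}(x_k)$. If $K$ points have been recorded, then STOP. Otherwise set $k:=k+1$ and return to Step 1.

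*Output:* the arithmetic mean $\bar x$ of the recorded points.

The deterministic rule has a clock $t\in[0,K]$ and gives each objective a deadline $t_i$ for its next visit. Assignments are carried out in the order written.

**Algorithm 3.3** (Deterministic selection)

*Input:* $x_0\in C$ and a number $K\ge1$.

*Step 0:* Set $\mu:=1/\max\{2m,10K\}$, $x:=x_0$, $M:=1$, $t:=0$ and $\bar x:=0$. For all $i$, set $t_i:=0$ and $e_i:=0\in\mathbb R^n$.

*Step 1 (visits):* For each $i$ with $t_i=t$, in increasing order, set
$$y_i:=W_i(P_C(x)),\qquad h_i:=\tfrac1{20}\big(1+t/K-\|e_i\|^2\big),\qquad t_i:=t+h_i,$$
$$q_i:=y_i+e_i,\qquad M:=M-\mu,\qquad x:=y_i-\frac{\mu}{M}e_i.$$

*Step 2 (advance):* Put $\Delta:=\min\{t_1,\dots,t_m,K\}-t$ and $c_i:=\mu\Delta/h_i$ for all $i$. Set
$$x:=P_C\Big(\frac{Mx+\sum_ic_iq_i}{M+\sum_ic_i}\Big),\qquad M:=M+\sum_ic_i,$$
$$e_i:=e_i+\Delta(y_i-x)\ \text{ for all }i,\qquad\bar x:=\bar x+\frac\Delta Kx,\qquad t:=t+\Delta.$$
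If $t=K$, then STOP. Otherwise return to Step 1.

*Output:* $\bar x$.

Since $T$ may be empty, we limit the number of calls. A *level test* for $(\ell,\delta)$ is one of the following runs:

- *randomized:* Algorithm 3.2 with $K=\lceil(48/\delta)^{2/3}\rceil$ and a budget of $16KS+24\delta^{-2}$ calls;
- *deterministic:* Algorithm 3.3 with $K=2/\delta$ and a budget of $80m\delta^{-1}+820\delta^{-2}$ calls.

The test *succeeds* if the run ends within its budget and $\Phi(\bar x)\le\ell+2\delta$. This is checked with $m$ further calls.

**Algorithm 3.4** (Solution of (3))

*Input:* $u_0\in C$ and $\varepsilon\in(0,1)$.

*Step 0:* Put $g_j=(3/4)^j$, let $J$ be the least integer with $g_J\le\varepsilon$, and compute $\Phi(u_0)$.

*Step 1:* For $j=0,\dots,J-1$, run the level test from $u_j$ with
$$\ell=\Phi(u_j)-\tfrac34g_j,\qquad\delta=\tfrac14g_j.$$
Run it once in the deterministic version, and $J-j+2$ times independently in the randomized version. If some test succeeds, let $u_{j+1}$ be its output. Otherwise let $u_{j+1}=u_j$.

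*Output:* $u_J$.

**Remark 3.1** (Interpretation and implementation)

1. In Algorithm 3.2, $B_i$ measures by how much the recorded points have missed $C_i$, and objectives with large $B_i$ are sampled more often. A sweep that finds a large $\rho_i$ is not recorded, but it moves the iterate substantially closer to $T$.
2. In Algorithm 3.3, $e_i$ is the accumulated discrepancy between the private points $y_i\in C_i$ and the common point $x$. At a visit, objective $i$ borrows the mass $\mu$ from $x$, places it at $q_i$, and returns it at a constant rate until its deadline. Objectives with large discrepancy receive early deadlines.
3. The only subproblems are projections onto $C$. Algorithm 3.2 stores $O(n+m)$ numbers, and Algorithm 3.3 stores $O(mn)$.

## 4 Convergence Analysis

We begin with the basic inequalities for Algorithm 3.1.

**Lemma 4.1** *Let $z\in T$ and $x\in C$. Then Algorithm 3.1 terminates, $\operatorname{dist}(x,C_i)\le\rho_i(x)$, and*
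$$\|W_i(x)-z\|^2\le\|x-z\|^2-\delta^2\nu_i(x),\tag{5}$$
$$\|R_i(x)-z\|^2\le\|x-z\|^2-\tfrac14\rho_i(x)^2.\tag{6}$$

*Proof* Suppose that $f_i(y)>\ell+\delta$. Since $f_i(z)\le\ell$, Definition 2.2 gives $\langle s_i(y),z-y\rangle\le-\delta$. By (1),
$$\|P_C(y-\delta s_i(y))-z\|^2\le\|y-z\|^2+2\delta\langle s_i(y),z-y\rangle+\delta^2\le\|y-z\|^2-\delta^2.\tag{7}$$
This proves termination and (5). The distance bound holds because $W_i(x)\in C_i$. Finally, (6) follows from (5) and the identity
$$\|R_i(x)-z\|^2=\tfrac12\|x-z\|^2+\tfrac12\|W_i(x)-z\|^2-\tfrac14\|W_i(x)-x\|^2.\qquad\square$$

The next proposition is the main estimate for the randomized rule.

**Proposition 4.1** *Assume that $T\ne\emptyset$. Then Algorithm 3.2 stops almost surely, makes at most $4KS+6\delta^{-2}$ calls in expectation, and returns $\bar x\in C$ with*
$$\mathbb E\max_i\operatorname{dist}(\bar x,C_i)\le12K^{-3/2}.\tag{8}$$
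*Moreover, $\|\bar x-z\|\le\|x_0-z\|$ for every $z\in T$.*

*Proof* Sums over $k$ extend over the iterations that are executed. All iterates lie in $C$. By (6), their distances to any $z\in T$ are nonincreasing, which gives the last assertion. Summing (6) also gives
$$\sum_k\rho_{i_k}(x_k)^2\le4.\tag{9}$$
An unrecorded sweep contributes more than $4/K$ to this sum. Hence there are at most $2K$ sweeps in total.

Whether iteration $k$ is executed is determined by the earlier iterations, and so are $x_k$ and $w^k$. Given the past, an executed iteration is a sweep with probability $1/(S+1)$. Thus the expected number of iterations is at most $2K(S+1)$, and the expected number of sample steps is at most $2KS$.

We now compare the sweeps with the sample steps. Put
$$V_k=\sum_iw_i^k\rho_i(x_k)^2,\qquad V=\sum_{k\text{ sweep}}V_k.$$
As the oracle is a fixed map, $V_k$ is also determined by the past. Conditioning on the past and using (9), we obtain
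$$\mathbb EV=\frac1{S+1}\,\mathbb E\sum_kV_k=\frac1S\,\mathbb E\sum_{k\text{ sample}}\rho_{i_k}(x_k)^2\le\frac4S.\tag{10}$$

To count the calls, note that $\nu_i\le\rho_i^2/(2\delta^2)$. By (9), the sample steps make at most $2KS+2\delta^{-2}$ calls in expectation. Since $w_i^k\ge1/(2m)$, a sweep makes at most $m+mV_k\delta^{-2}$ calls. By (10) and $m\le S$, all sweeps together make at most $2KS+4\delta^{-2}$ calls in expectation. This proves the stated count.

It remains to prove (8). Let $\eta=\frac12\log S$. Then $\eta\ge1$ because $S\ge9$, and $\log m\le2\eta$. Define
$$Q=\sum_{k\text{ recorded}}\ \sum_ip_i^k(b_i^k)^2.$$
Since $p_i^k\le2w_i^k$, we have $Q\le KV/2$, and so $\mathbb EQ\le2K/S$.

For $0\le b\le1$, the exponential series gives $e^{\eta b}\le1+\eta b+e^\eta b^2$. A recorded sweep therefore multiplies $\sum_ie^{\eta B_i}$ by
$$\sum_ip_i^ke^{\eta b_i^k}\le\exp\Big(\eta\sum_ip_i^kb_i^k+\sqrt S\sum_ip_i^k(b_i^k)^2\Big).$$
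Initially $\sum_ie^{\eta B_i}=m$. By the Cauchy–Schwarz inequality, the terms $\sum_ip_i^kb_i^k$ of the $K$ recorded sweeps add up to at most $\sqrt{KQ}$. At termination, we thus have
$$\max_iB_i\le\frac{\log m}\eta+\sqrt{KQ}+\frac{\sqrt S\,Q}\eta.$$
Taking expectations and using Jensen's inequality and $K^2\le S$, we get
$$\mathbb E\max_iB_i\le2+\sqrt{2K^2/S}+2K/\sqrt S\le6.$$
Finally, the convexity of $\operatorname{dist}(\cdot,C_i)$ and Lemma 4.1 yield
$$\operatorname{dist}(\bar x,C_i)\le\frac1K\sum_{k\text{ recorded}}\rho_i(x_k)=2K^{-3/2}B_i.$$
This proves (8). □

We turn to Algorithm 3.3. Each visit to an objective $i$ opens a *period*, which is *completed* when the clock reaches the deadline assigned at that visit. For a given period, let $t$ and $e$ be the values of the clock and of $e_i$ at the visit, and put
$$\sigma=1+t/K-\|e\|^2,\qquad h=\sigma/20.$$
We write $x^+$ for the new value of $x$ in an advance. For a completed period, let
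$$\xi=\frac1h\sum\Delta\,(y_i-x^+),$$
where the sum is over the advances in the period. Their lengths $\Delta$ add up to $h$, and at the deadline $e_i=e+h\xi$. Let $\sigma^+=1+(t+h)/K-\|e+h\xi\|^2$. This is the value of $\sigma$ for the next period of the same objective, if there is one.

Finally, at any stage of the algorithm let $\mu_i=\mu(t_i-t)/h_i$, where $t$ is now the current clock. Before the first visit to $i$, put $\mu_i=0$.

**Lemma 4.2** *As long as the runs of Algorithm 3.1 terminate, Algorithm 3.3 is well defined and $M\ge1/2$. Every period satisfies $0<\sigma\le2$, $\|e\|^2\le2$ and $h\le1/10$. Every completed period satisfies $0<\sigma^+\le2$ and*
$$\|e+\xi\|^2-\|e\|^2\ge\frac9{10K}-20\log\frac{\sigma^+}\sigma.\tag{11}$$

*Proof* We argue by induction along the run. While the numbers $h_i$ are positive, we have $0\le\mu_i\le\mu$. A visit raises $\mu_i$ from $0$ to $\mu$, and an advance lowers it by $c_i$. Both operations preserve $M+\sum_i\mu_i=1$, so $M\ge1-m\mu\ge1/2$.

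The first period of each objective has $\sigma=1$. Consider any period with $\sigma>0$. The clock never exceeds $K$, so $\sigma\le2$, $\|e\|^2\le2$ and $h\le1/10$. If the period is completed, then $\sigma^+\le2$, and $\|\xi\|\le1$ because $y_i,x^+\in C$. Expanding the square gives
$$\sigma^+=\sigma\Big(1+\frac\beta{20}\Big),\qquad\beta=\frac1K-2\langle e,\xi\rangle-h\|\xi\|^2.$$
Here $|\beta|\le1/K+3\|\xi\|\le4$. Hence $\sigma^+>0$, which closes the induction.

We also have $\beta^2\le2/K+18\|\xi\|^2$. Since $\log(1+a)\ge a-a^2$ for $a\ge-1/2$,
$$20\log\frac{\sigma^+}\sigma\ge\beta-\frac{\beta^2}{20}\ge\frac9{10K}-2\langle e,\xi\rangle-\|\xi\|^2.$$
This is (11). □

**Proposition 4.2** *Assume that $T\ne\emptyset$. Then Algorithm 3.3 stops after at most $40mK+200K^2+20\delta^{-2}$ calls and returns $\bar x\in C$ with $\max_i\operatorname{dist}(\bar x,C_i)\le2/K$.*

*Proof* Fix $z\in T$ and consider
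$$E=M\|x-z\|^2+\sum_i\mu_i\|q_i-z\|^2,$$
where terms with $\mu_i=0$ are omitted. This quantity is nonnegative, and initially $E\le1$.

Consider a visit to $i$ in which Algorithm 3.1 takes $\nu$ steps, and let $M'=M-\mu$ be the new mass. By (1) and (5), $\|y_i-z\|^2\le\|x-z\|^2-\delta^2\nu$. Moreover,
$$M'\Big\|y_i-\frac\mu{M'}e-z\Big\|^2+\mu\|y_i+e-z\|^2=M\|y_i-z\|^2+\Big(\mu+\frac{\mu^2}{M'}\Big)\|e\|^2.$$
Since $M,M'\ge1/2$, $\|e\|^2\le2$ and $\mu\le1/(10K)$, the increment of $E$ in the visit is at most
$$-\tfrac12\delta^2\nu+\mu\|e\|^2+\frac{2\mu}{5K}.\tag{12}$$

Next consider an advance. Put $M^+=M+\sum_ic_i$ and
$$\psi(v)=M\|v-x\|^2+\sum_ic_i\|v-q_i\|^2.$$
Up to an additive constant, $\psi(v)$ is $M^+$ times the squared distance from $v$ to the point that is projected in Step 2. Hence (1) gives $\psi(z)\ge\psi(x^+)+M^+\|x^+-z\|^2$. The increment of $E$ in the advance is therefore
$$M^+\|x^+-z\|^2-\psi(z)\le-\psi(x^+)\le-\sum_ic_i\|q_i-x^+\|^2.\tag{13}$$

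Charge (12) to the period opened by the visit, and charge the $i$th term on the right of (13) to the current period of objective $i$. Within a period, $q_i-x^+=e+(y_i-x^+)$. Over a completed period the numbers $c_i=\mu\Delta/h$ add up to $\mu$, so Jensen's inequality gives
$$\sum c_i\|q_i-x^+\|^2\ge\mu\|e+\xi\|^2.$$
By (11), the total charge of a completed period is at most
$$-\tfrac12\delta^2\nu-\frac\mu{2K}+20\mu\log\frac{\sigma^+}\sigma.$$
By (12), the charge of a period that is not yet completed is at most $-\frac12\delta^2\nu-\frac\mu{2K}+3\mu$.

Now take any finite initial part of the run, with $N_1$ visits and $N_2$ subgradient steps. Each objective has at most one uncompleted period, and its logarithmic terms telescope to at most $20\mu\log2$. Since $E\ge0$ and $m\mu\le1/2$,
$$\frac\mu{2K}N_1+\frac{\delta^2}2N_2\le1+m\mu(20\log2+3)<10.$$
Thus $N_1\le20K/\mu\le40mK+200K^2$ and $N_2\le20\delta^{-2}$. Every advance that does not stop the algorithm is followed by a visit. Hence the run is finite, and it makes $N_1+N_2$ calls.

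At termination, the lengths of all advances add up to $K$. By convexity,
$$\bar x=\frac1K\sum\Delta\,x^+\in C,\qquad\bar x+\frac{e_i}K=\frac1K\sum\Delta\,y_i\in C_i,$$
where $y_i$ takes its current value in each advance. Since the last visit to $i$, the vector $e_i$ has changed by at most $1/10$ in norm. So $\|e_i\|\le\sqrt2+1/10<2$, and the distance bound follows. □

We can now prove the main result.

**Theorem 4.1** *Let Assumption 2.1 hold and let $\kappa=LD/\varepsilon>1$.*

(i) *The randomized version of Algorithm 3.4 makes $O(m\kappa^{2/3}+\kappa^2)$ calls and returns an $\varepsilon$-solution of (3) with probability at least $3/4$.*

(ii) *The deterministic version makes $O(m\kappa+\kappa^2)$ calls and returns an $\varepsilon$-solution of (3).*

*The implied constants are absolute.*

*Proof* Consider a level test with $\ell\ge\Phi^*$, so that $T\ne\emptyset$. The deterministic test succeeds by Proposition 4.2 and (4). For the randomized test, apply Markov's inequality to Proposition 4.1. The budget is exceeded with probability at most $1/4$, and $\max_i\operatorname{dist}(\bar x,C_i)>\delta$ has probability at most $1/4$. By (4), the test succeeds with probability at least $1/2$.

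Call stage $j$ *faulty* if $\ell\ge\Phi^*$ and no test succeeds. The deterministic version has no faulty stage. The randomized version has one with probability at most $\sum_{j<J}2^{-(J-j+2)}\le1/4$.

Suppose that no stage is faulty. We show that $\Phi(u_j)\le\Phi^*+g_j$ for all $j$. This holds for $j=0$, since $L=D=1$. If a test succeeds at stage $j$, then
$$\Phi(u_{j+1})\le\ell+2\delta=\Phi(u_j)-\tfrac14g_j\le\Phi^*+g_{j+1}.$$
Otherwise $\ell<\Phi^*$, and $\Phi(u_{j+1})=\ell+\frac34g_j<\Phi^*+g_{j+1}$. Hence $u_J$ is an $\varepsilon$-solution.

A test costs $O(m\delta^{-a}+\delta^{-2})$ calls, with $a=2/3$ in the randomized case and $a=1$ in the deterministic case. For the former we have used $KS\le mK+K^3$. At stage $j=J-1-l$ we have $\delta^{-1}<4\kappa(3/4)^l$, and at most $l+3$ tests are run. Summing over $l\ge0$ gives $O(m\kappa^a+\kappa^2)$. □

The same order of cost is compatible with convergence of a whole sequence. We keep the normalization $L=D=1$.

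**Corollary 4.1** *There is a randomized procedure generating points $v_j\in C$ that converge almost surely to a minimizer of (3). The limit is weakly Pareto optimal, and it is Pareto optimal if all objectives are strictly quasiconvex. For each $j\ge1$, the point $v_j$ is obtained after $O(m2^{2j/3}+4^j)$ calls in expectation, and $\Phi(v_j)\le\Phi^*+3\cdot2^{-j}$ with probability at least $3/4$.*

*Proof* Fix $v_0\in C$. For $j=1,2,\dots$, run the randomized Algorithm 3.4 from $v_0$ with accuracy $2^{-j}$, using fresh randomness. Let $\ell_j\ge\Phi^*$ be the least value of $\Phi$ at the outputs of these runs so far. Then repeat the randomized level test for $(\ell_j,2^{-j})$ from $v_{j-1}$ until it succeeds, and call its output $v_j$. This takes at most two tests on average, and $\Phi(v_j)\le\ell_j+2^{1-j}$. The cost and accuracy statements follow from Theorem 4.1 and its proof.

Almost surely, infinitely many runs of Algorithm 3.4 reach their accuracy, so $\ell_j\to\Phi^*$. Then $\{v_j\}$ has a cluster point $z$ that solves (3). By Proposition 4.1, $\|v_j-z\|$ is nonincreasing, and therefore $v_j\to z$. Proposition 2.2 completes the proof. □

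## 5 Worst-Case Examples

In this section, $C$ is the unit ball, $L=1$, $D=2$, $r=0$ and $\varepsilon=2/\kappa$, with $\kappa\ge8$. All objectives are convex and nonnegative, and the oracles return ordinary subgradients. By adding idle calls, we may assume that a method makes exactly $N$ calls.

For orthonormal vectors $u_1,\dots,u_J$, put $\gamma=J^{-1/2}$ and
$$\omega_0(x)=\gamma,\qquad\omega_j(x)=\langle u_j,x\rangle,\qquad d_j=\tfrac12(\omega_{j-1}-\omega_j),\qquad1\le j\le J.$$
The affine map $(d_1,\dots,d_J)$ is 1-Lipschitz and vanishes at $x^*=\gamma\sum_ju_j\in C$. In each example $\Phi(x^*)=0$, so that $\Phi^*=0$.

The first example adapts the adversary that Woodworth and Srebro [21] used for sums.

**Example 5.1** (Deterministic methods) Let $J=\lfloor\kappa/6\rfloor$, $N=J\lfloor m/2\rfloor$ and $n=N+J+1$. Divide the calls of a deterministic method into $J$ consecutive blocks of equal length, and let $A_j$ be the set of indices called in block $j$. After block $j$, choose a unit vector $u_j$ orthogonal to $u_1,\dots,u_{j-1}$ and to all points queried so far. Choose $u_J$ orthogonal to the output $\bar x$ as well. Define
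$$f_i(x)=\Big(\sum_{j:\ i\notin A_j}d_j(x)^2\Big)^{1/2}.$$
The oracle returns the gradient where $f_i(x)>0$, and zero elsewhere.

This construction is consistent. Indeed, for a call $(i,x)$ in block $j$, the term $d_j$ is absent from $f_i$, and $d_l(x)=0$ for $l>j$. So the answer depends only on the $u_l$ and $A_l$ with $l<j$, which are already fixed.

At the output, $\sum_jd_j(\bar x)=\gamma/2$. Since $\#A_j\le m/2$, we get
$$\Phi(\bar x)^2\ge\frac1m\sum_if_i(\bar x)^2\ge\frac12\sum_jd_j(\bar x)^2\ge\frac1{8J^2}>\varepsilon^2.$$
Therefore
$$N_{\rm det}(m,\kappa)>\lfloor m/2\rfloor\lfloor\kappa/6\rfloor.\tag{14}$$

The second example follows Nemirovski and Yudin [17] in case (a), and Carmon et al. [4] in case (b).

**Example 5.2** (Randomized and exogenous methods) Let $\theta=\gamma/(10J)$ and $\mathbb R^n=(\mathbb R^{n_0})^J$, where $n_0\ge12(N+1)J/\theta^2$. Choose the $u_j$ independently, with $u_j$ supported on the $j$th block and uniformly distributed on $\{\pm n_0^{-1/2}\}^{n_0}$ there. We assign affine functions $a_j$ to objectives $\pi_j$ in one of two ways.

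(a) Take $J=\lfloor\kappa^2/16\rfloor$ and $a_j=\gamma-\omega_j-3j\theta$, and let all $\pi_j$ equal a fixed index $i_0$.

(b) Take $J=\lfloor(\kappa/8)^{2/3}\rfloor$ and $a_j=d_j-\theta$, and let the $\pi_j$ be uniform on $\{1,\dots,m\}$, independent of each other and of the $u_j$.

With $a_0=0$, let $f_i$ be the maximum of $a_0$ and of those $a_j$ with $\pi_j=i$. The oracle returns the gradient of the maximizing function of smallest index.

Any $x\in C$ with $|\omega_J(x)|\le\theta$ fails to be an $\varepsilon$-solution. In case (a),
$$\Phi(x)\ge\gamma-(3J+1)\theta>\gamma/2\ge\varepsilon,$$
and in case (b),
$$\Phi(x)\ge\frac1J\sum_{j=1}^Ja_j(x)\ge\frac{\gamma-\theta}{2J}-\theta>\frac\gamma{4J}\ge\varepsilon.$$

Run a given method against a *simulated* oracle with a counter $j$, initially $1$. A call $(i,x)$ is answered as if the functions $a_l$ with $l>j$ were absent. Afterwards, the counter is increased by one if $j\le J$ and $i=\pi_j$. Let $x_1,\dots,x_N$ be the queried points and $x_{N+1}$ the output, and let $j_k$ be the counter when $x_k$ is produced.

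After any answer that involves $u_l$, the counter exceeds $l$. Hence the event $\{j_k\le l\}$, and the point $x_k$ on this event, do not depend on $u_l$. Chebyshev's inequality gives
$$\mathbb P\big(j_k\le l,\ |\omega_l(x_k)|>\theta\big)\le\frac1{n_0\theta^2}.$$
Thus, with probability at least $11/12$,
$$|\omega_l(x_k)|\le\theta\qquad\text{for all }k\le N+1\text{ and }j_k\le l\le J.\tag{15}$$

Under (15), the omitted functions do not affect any answer. For $l>j_k$ we have $a_l(x_k)<a_{j_k}(x_k)$ in case (a), and $a_l(x_k)\le0$ in case (b). The true and simulated runs then coincide. Consequently, if
$$\mathbb P(j_{N+1}\le J)\ge\tfrac12,\tag{16}$$
the method fails with probability at least $5/12>1/3$ on the random instance, and hence on some fixed instance. We verify (16) in three situations.

First, in case (a) it holds whenever $N<J$. Hence
$$N_{\rm ran}(m,\kappa)\ge\lfloor\kappa^2/16\rfloor.\tag{17}$$

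Second, for an exogenous method, use case (a) with an index $i_0$ that is called at most $N/m$ times in expectation. If $N\le mJ/2$, Markov's inequality gives (16). Hence
$$N_{\rm exo}(m,\kappa)>\tfrac12m\lfloor\kappa^2/16\rfloor.\tag{18}$$

Third, consider case (b). Condition on the randomness of the method, on all $u_l$, and on $\pi_1,\dots,\pi_{j-1}$. Once the counter equals $j$, the method follows a fixed sequence of indices until it hits the uniformly distributed index $\pi_j$. The probability that the counter reaches $j$ and leaves it within $m/4$ calls is therefore at most $1/4$. By Markov's inequality, with probability at least $1/2$ this happens for fewer than $J/2$ values of $j$. In that event, reaching $J+1$ takes more than $mJ/8$ calls. So (16) holds for $N\le mJ/8$, and
$$N_{\rm ran}(m,\kappa)>\tfrac18m\lfloor(\kappa/8)^{2/3}\rfloor.\tag{19}$$

Combining the examples with Sect. 4, we obtain the classification announced in the introduction.

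**Theorem 5.1** *For the class of problems in Assumption 2.1, and for all $m\ge2$ and $\kappa\ge8$,*
$$N_{\rm exo}=\Theta(m\kappa^2),\qquad N_{\rm det}=\Theta(m\kappa+\kappa^2),\qquad N_{\rm ran}=\Theta(m\kappa^{2/3}+\kappa^2),$$
*with absolute constants. The same holds if the objectives are required to be convex and the oracle to return ordinary subgradients.*

*Proof* The lower bounds follow from (14), (17)–(19) and $N_{\rm det}\ge N_{\rm ran}$. Theorem 4.1 gives the upper bounds for $N_{\rm det}$ and $N_{\rm ran}$.

For $N_{\rm exo}$, use the normalization of Sect. 3 and the classical method. At $x_k$, call all objectives in order and set $x_{k+1}=P_C(x_k-\varepsilon s_i(x_k))$, where $f_i(x_k)=\Phi(x_k)$. By (7) with $\ell=\Phi^*$ and $\delta=\varepsilon$, the best of the first $\lfloor\kappa^2\rfloor+1$ points is an $\varepsilon$-solution. □

## 6 Conclusion and Outlook

We have determined, up to absolute constants, the dimension-free number of single-objective calls needed for the reference point problem with Lipschitz quasiconvex objectives on a compact convex set. In the worst case, index sets fixed in advance save no more than a constant factor over the full index set. Adaptive selection removes the factor $m$ from the term $\kappa^2$, and randomization lowers the coefficient of $m$ from $\kappa$ to $\kappa^{2/3}$. In all three settings, quasiconvex objectives have the same order of complexity as convex ones.

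Our error measure certifies approximate weak Pareto optimality, and we obtain a Pareto optimal limit only under strict quasiconvexity. The lower bounds use dimensions that grow with $m$ and $\kappa$, so better bounds are possible in small dimension. We have not optimized the constants or tested the methods numerically. It would be of interest to find the corresponding orders for inexact oracles and non-Euclidean norms, and to decide whether the deterministic order can be attained with $O(n+m)$ memory.

## References

1. Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Stochastic bias-reduced gradient methods. In: Advances in Neural Information Processing Systems 34 (2021). arXiv:2106.09481
2. Bello Cruz, J.Y.: A subgradient method for vector optimization problems. SIAM J. Optim. **23**(4), 2169–2182 (2013)
3. Bento, G.C., Cruz Neto, J.X., Santos, P.S.M., Souza, S.S.: A weighting subgradient algorithm for multiobjective optimization. Optim. Lett. **12**(2), 399–410 (2018)
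4. Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: Thinking inside the ball: near-optimal minimization of the maximal loss. In: Conference on Learning Theory (2021). arXiv:2105.01778
5. Carmon, Y., Jambulapati, A., Jin, Y., Sidford, A.: A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. In: ACM-SIAM Symposium on Discrete Algorithms (2024). arXiv:2311.10886
6. Censor, Y., Segal, A.: Algorithms for the quasiconvex feasibility problem. J. Comput. Appl. Math. **185**, 34–50 (2006)
7. Christiano, P., Kelner, J.A., Mądry, A., Spielman, D.A., Teng, S.-H.: Electrical flows, Laplacian systems, and faster approximation of maximum flow in undirected graphs. In: ACM Symposium on Theory of Computing, pp. 273–282 (2011)
8. Clarkson, K.L.: Las Vegas algorithms for linear and integer programming when the dimension is small. J. ACM **42**(2), 488–499 (1995)
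9. Da Cruz Neto, J.X., Da Silva, G.J.P., Ferreira, O.P., Lopes, J.O.: A subgradient method for multiobjective optimization. Comput. Optim. Appl. **54**(3), 461–472 (2013)
10. Gladin, E., Popova, A., Babinskii, G.: Sampled-max subgradient method for convex finite-max optimization. arXiv:2609.32872 (2026)
11. Hu, Y., Li, J., Yu, C.K.W.: Convergence rates of subgradient methods for quasi-convex optimization problems. arXiv:1910.10879 (2019)
12. Hu, Y., Yu, C.K.W., Yang, X.: Incremental subgradient methods for minimizing the sum of quasi-convex functions. arXiv:1710.06073 (2017)
13. Kiwiel, K.C.: Convergence and efficiency of subgradient methods for quasiconvex minimization. Math. Program. **90**, 1–25 (2001)
14. Kovalev, D., Horváth, S., Richtárik, P.: Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. In: Algorithmic Learning Theory (2020)
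15. Lan, G., Lee, S., Zhou, Y.: Communication-efficient algorithms for decentralized and stochastic optimization. Math. Program. **180**, 237–284 (2020)
16. Miettinen, K.M.: Nonlinear Multiobjective Optimization. Springer (1998)
17. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
18. Plastria, F.: Lower subdifferentiable functions and their minimization by cutting planes. J. Optim. Theory Appl. **46**(1), 37–53 (1985)
19. Polyak, B.T.: Random algorithms for solving convex inequalities. In: Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications, pp. 409–422. Elsevier (2001)
20. Wierzbicki, A.P.: The use of reference objectives in multiobjective optimization. In: Multiple Criteria Decision Making Theory and Application, pp. 468–486. Springer (1980)
21. Woodworth, B., Srebro, N.: Tight complexity bounds for optimizing composite objectives. In: Advances in Neural Information Processing Systems 29 (2016)
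22. Zhao, X., Köbis, M.A., Yao, Y., Yao, J.-C.: A projected subgradient method for nondifferentiable quasiconvex multiobjective optimization problems. J. Optim. Theory Appl. **190**, 82–107 (2021)
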